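# Exact Bayes Factor Asymptotics for Variable Selection with Arbitrary Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukhopadhyay and Bhattacharya (2018) proved that Bayes factors for variable selection in Gaussian process regression converge almost surely at an exponential rate. Their theorem requires well separated prior means and two growth conditions.

In this article we compare two arbitrary Gaussian process priors on an arbitrary covariate sequence. We prove that the Bayes factor either has a finite positive limit, or its logarithm is almost surely equivalent to an explicit noise-free quantity. We also find the optimal almost sure envelopes of the log-Bayes factor in terms of the Kullback–Leibler divergence, the lower one being given by an integral test. A companion result for triangular arrays contains the earlier theorem.

We then treat the centered squared exponential process, with dependent covariates and unknown hyperparameters. If $k$ covariates are active, the true model asymptotically beats all $2^p-1$ competitors below the threshold
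$$\log p\sim\frac{(\log n)^{k+2}}{2\,(k+2)!\,(\log\log n)^{k+1}},$$
and is beaten above it.

## 1 Introduction

Variable selection asks which of many recorded covariates influence a response. Bayes factors answer this question by comparing marginal likelihoods (Kass and Raftery, 1995), and Gaussian process priors let linear, nonparametric and dependent models be compared in one framework. It is therefore of interest to know when, and how fast, the evidence against a wrong subset accumulates.

Almost sure limits of $n^{-1}\log BF$ were obtained by Walker, Damien and Lenk (2004) for independent data, and by Chatterjee, Maitra and Bhattacharya (2017) for dependent data. The latter assume an equipartition property, and their limit is zero for nested models that both contain the truth.

The closest work to ours is Mukhopadhyay and Bhattacharya (2018), henceforth MB. For Gaussian process priors and $p=O(n^r)$ covariates, their main theorem gives
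$$\limsup_n n^{-1-2r\omega_s}\log BF^n_{s,s_0}=-\delta_s<0\quad\text{almost surely},$$
under assumptions recalled in Section 2.3. The first assumption separates the prior means, and so excludes centered priors.

Selection consistency for rescaled squared exponential priors has been studied by Yang and Pati (2017) and Jiang and Tokdar (2021). They allow regression functions of finite smoothness and prove convergence in probability of posterior model probabilities, rather than exact rates. For the squared exponential kernel, Janz, Akhavan and Tsybakov (2026) determine the order of the maximal information gain, and Qaqish, Banerjee and Li (2026) give the likelihood theory of the hyperparameters for a given set of covariates.

On the probabilistic side, two Gaussian measures are either equivalent or singular (Feldman, 1958; Hájek, 1958). Related classical results are information stability for Gaussian variables (Pinsker, 1960) and the equipartition theorem of Cover and Pombra (1989) for the density of a single Gaussian process.

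We make three contributions.

1. For models that do not change with $n$, Theorem 1 removes all the assumptions of MB and gives the exact almost sure rate. It can be read as a quantitative Feldman–Hájek theorem.
2. For models that change with $n$, Theorem 2 sharpens the conclusion of MB under weaker conditions, uniformly over large families of models.
3. For the centered squared exponential process, Theorem 3 gives explicit rates and a sharp threshold on $p$ for selection among all subsets.

Section 2 describes the setup, and Section 3 proves Theorems 1 and 2. Section 4 shows that their envelopes and conditions are sharp. Section 5 proves Theorem 3, and Section 6 concludes. Standard inequalities and three lemmas are collected in the Appendix.

## 2 Setup for Bayes factor based variable selection

### 2.1 The Gaussian process priors

For a set $s$ of covariate indices, model $s$ states that $y_i=f(x_{i,s})+\epsilon_i$. Here $f$ is a Gaussian process, and the errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of $f$. Until Section 5 the covariates are deterministic and $\sigma^2$ is known, and we rescale so that $\sigma^2=1$.

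The marginal density $\mathcal M_s$ of $\mathbf y=(y_1,\dots,y_n)^T$ is that of $\mathcal N(\mu_s,V_s)$, where $V_s=I+\Sigma_s$ and $\Sigma_s$ is the kernel matrix. Bold letters denote vectors of values at the $n$ observations, and $|\cdot|$ applied to a vector is the Euclidean norm.

### 2.2 The true model

As in MB, the data are generated by a model $s_0$, with $f$ drawn from its prior. We speak of *fixed models* when the subsets, mean functions, kernels and the sequence $(x_i,y_i)_{i\ge1}$ do not change with $n$. The subsets may be infinite. In a *triangular array* all of these may change with $n$.

### 2.3 The Bayes factor and its normalizations

Let $BF^n_{s,s_0}=\mathcal M_s(\mathbf y)/\mathcal M_{s_0}(\mathbf y)$, and put
$$Z_n=-\log BF^n_{s,s_0},\qquad K_n=E(Z_n),\qquad \Gamma_n=E(Z_n\mid f).$$
All three are zero for $n=0$. Thus $K_n$ is the Kullback–Leibler divergence, and $\Gamma_n=D_s-D_{s_0}$ with
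$$D_s=\tfrac12\left\{\log\det V_s+\operatorname{tr}V_s^{-1}+(\mathbf f-\mu_s)^TV_s^{-1}(\mathbf f-\mu_s)\right\}.$$
Also let
$$\Lambda_n=\max\{1,\lambda_{\max}(V_{s_0}V_s^{-1})\},\qquad \Delta_n=(\mu_s-\mu_{s_0})^TV_s^{-1}(\mu_s-\mu_{s_0}).$$
MB assume that, for some $\omega_s\in[0,1]$,

- (A1) $\liminf_n n^{-1-2r\omega_s}\Delta_n>0$;
- (A2) $\Lambda_n=O(n^{2r\omega_s})$;
- (A3) $|\mu_s-\mu_{s_0}|^2=O(n^{1+b+2r\omega_s})$ for some $b<1/2$.

We impose none of these.

## 3 Almost sure asymptotics of the log-Bayes factor

We begin with the distribution of $Z_n$ for a single $n$. The first bound uses the chi-square argument of Laurent and Massart (2000). Facts (F1)–(F4) are stated in the Appendix.

**Result 1.** *Let $K_n>0$ and $t,\delta>0$, and put $e_n(t)=2\sqrt{\Lambda_nK_nt}+\Lambda_nt$. Then, for an absolute constant $C$,*
$$P\{|Z_n-K_n|>e_n(t)\}\le2e^{-t},\tag{3.1}$$
$$P(Z_n\le\delta K_n)\le C\sqrt\delta+e^{-\delta K_n}.\tag{3.2}$$
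*For fixed models, we also have*
$$P\Big\{\max_{m\le n}Z_m>K_n+e_n(t)\Big\}\le e^{-t}.\tag{3.3}$$

*Proof.* Let $\lambda_i$ be the eigenvalues of $V_{s_0}^{1/2}V_s^{-1}V_{s_0}^{1/2}$. In an orthonormal eigenbasis, let $u_i$ be the coordinates of $V_{s_0}^{-1/2}(\mu_{s_0}-\mu_s)$, and $z_i$ those of $V_{s_0}^{-1/2}(\mathbf y-\mu_{s_0})$. The $z_i$ are independent standard normal, and
$$2K_n=\sum_i(\lambda_i-1-\log\lambda_i)+\Delta_n,\qquad\Delta_n=\sum_i\lambda_iu_i^2.\tag{3.4}$$
Moreover $Z_n-K_n=\sum_i\{a_i(z_i^2-1)+b_iz_i\}$, where $a_i=(\lambda_i-1)/2$ and $b_i=\lambda_iu_i$. Since
$$\lambda-1-\log\lambda=\int_1^\lambda\frac{u-1}{u}\,du\ge\frac{(\lambda-1)^2}{2\max(1,\lambda)},$$
we have $\sum_i(a_i^2+b_i^2/2)\le\Lambda_nK_n$. Also $2|a_i|\le\Lambda_n$. Hence, for $|\nu|\Lambda_n<1$,
$$\log Ee^{\nu(Z_n-K_n)}=\sum_i\Big\{-\nu a_i-\tfrac12\log(1-2\nu a_i)+\frac{\nu^2b_i^2}{2(1-2\nu a_i)}\Big\}\le\frac{\nu^2\Lambda_nK_n}{1-|\nu|\Lambda_n}.$$
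Markov's inequality with $|\nu|=\sqrt t/(\sqrt{\Lambda_nK_n}+\Lambda_n\sqrt t)$ gives (3.1).

For fixed models, $e^{-Z_m}$ is a positive martingale with mean one. So $(e^{\nu Z_m})_{m\le n}$ is a submartingale for the positive $\nu$ above, and Doob's inequality gives (3.3).

Finally, $\|Z_n\|_2\ge K_n$, so (F1) gives $P(|Z_n|\le\delta K_n)\le C\sqrt\delta$. Since $Ee^{-Z_n}=1$, we have $P(Z_n<-\delta K_n)\le e^{-\delta K_n}$. This proves (3.2). ∎

The deviation $Z_n-K_n$ can be as large as $K_n$. The next result shows that the part due to the noise is always much smaller.

**Result 2.** *We always have $E(Z_n-\Gamma_n)^2\le8K_n$. For fixed models $K_n$ is nondecreasing, and if $K_n\to\infty$ then*
$$Z_n-\Gamma_n=O\big(\sqrt{K_n}\,\log\log K_n\big)\quad\text{almost surely.}$$

*Proof.* We compare the innovations of the two models, as in Talagrand's (1996) proof of the Gaussian transportation inequality.

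Let $B_s$ be the inverse of the lower triangular Cholesky factor of $V_s$. Its operator norm is at most one, because $V_s\succeq I$. The $i$-th coordinate $r_{s,i}$ of $B_s(\mathbf y-\mu_s)$ is the standardized error in predicting $y_i$ from its predecessors under model $s$. The $r_{s_0,i}$ are independent standard normal, and
$$r_{s,i}=\rho_ir_{s_0,i}+d_i,$$
where $\rho_i=(B_s)_{ii}/(B_{s_0})_{ii}$ and $d_i$ is a function of $y_1,\dots,y_{i-1}$. Now $Z_i-Z_{i-1}=\frac12(r_{s,i}^2-r_{s_0,i}^2)-\log\rho_i$, so that
$$2(K_i-K_{i-1})=\rho_i^2-1-2\log\rho_i+Ed_i^2\ge(\rho_i-1)^2+Ed_i^2=E(r_{s,i}-r_{s_0,i})^2.$$

Fix $m<n$. Let $A_s$ consist of rows $m+1,\dots,n$ of $B_s$, and put $R_s=A_s(\mathbf y-\mu_s)$. By the last display,
$$D:=E|R_s-R_{s_0}|^2\le2(K_n-K_m).$$
The gradient of $Z_n-Z_m$ with respect to $\mathbf y$ is
$$A_s^T(R_s-R_{s_0})+(A_s-A_{s_0})^TR_{s_0}.$$
The first term has mean squared norm at most $D$. The second has mean squared norm
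$$\operatorname{tr}\{(A_s-A_{s_0})(A_s-A_{s_0})^T\}\le\operatorname{tr}\{(A_s-A_{s_0})V_{s_0}(A_s-A_{s_0})^T\}\le D.$$
Write $W_n=Z_n-\Gamma_n$. Applying (F2) to the errors, conditionally on $f$, yields
$$E(W_n-W_m)^2\le4D\le8(K_n-K_m).\tag{3.5}$$
The case $m=0$ is the first assertion, and it applies within any one row of an array.

For the almost sure bound, fix $T>0$ and consider the finitely many $n\ge0$ with $K_n<T$. Split $[0,T)$ into $2^l$ equal half-open intervals. Let $\pi_l(n)$ be the least $m$ such that $K_m$ lies in the same interval as $K_n$. Then $\pi_0(n)=0$, and (3.5) shows that $W_{\pi_l(n)}=W_n$ almost surely for large $l$.

The pair $(\pi_{l-1}(n),\pi_l(n))$ takes at most $2^l$ values. Each $W_n$ is a quadratic polynomial in Gaussian variables. So (F3) and (3.5) give, for $q\ge4$,
$$\Big\|\max_{K_n<T}|W_n|\Big\|_q\le\sum_{l\ge1}2^{l/q}\,q\,(16\,T\,2^{-l})^{1/2}\le Cq\sqrt T.$$
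Take $T=2^j$ and $q=4+2\log j$. The maximum exceeds $eCq\sqrt T$ with probability at most $e^{-q}\le j^{-2}$. The Borel–Cantelli lemma completes the proof. ∎

These two results lead to the main theorem.

**Theorem 1 (Main theorem).** *Consider any two fixed models. If $K_n$ is bounded, then $BF^n_{s,s_0}$ converges almost surely to a limit in $(0,\infty)$. If $K_n\to\infty$, the following hold almost surely.*

*(a) $\Gamma_n\to\infty$, and*
$$\frac{\log BF^n_{s,s_0}}{\Gamma_n}=-1+O\left(\frac{(\log K_n)^3}{\sqrt{K_n}}\right).$$

*(b) For each positive nonincreasing $\psi$ with $\int_1^\infty\psi(t)\,dt/t<\infty$,*
$$\frac{-\log BF^n_{s,s_0}}{K_n\,\psi(K_n)^2}\to\infty.$$

*(c)* $\displaystyle\limsup_n\frac{-\log BF^n_{s,s_0}}{K_n\log\log K_n}\le2.$

*(d) If $\Lambda_n\log\log K_n=o(K_n)$, then $K_n^{-1}\log BF^n_{s,s_0}\to-1$.*

*Proof.* The bounded case is classical. The martingale $e^{-Z_n}$ has a finite limit. Since $E|Z_n|\le K_n+2Ee^{-Z_n}=K_n+2$, Fatou's lemma shows that this limit is positive.

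Now let $K_n\to\infty$, and fix $\gamma\in(1,2]$. Call $\{n:\gamma^j\le K_n<\gamma^{j+1}\}$ block $j$. Discard the empty blocks, and let $a_j$ and $b_j$ be the first and last indices of block $j$. Ville's inequality for the martingale $(e^{Z_{a_j}-Z_n})_{n\ge a_j}$ shows that
$$\inf_{n\ge a_j}Z_n\ge Z_{a_j}-j\tag{3.6}$$
fails with probability at most $e^{-j}$. So (3.6) holds almost surely for all large $j$.

*Part (b).* Fix $H>0$, and apply (3.2) at $a_j$ with $\delta_j=H\psi(\gamma^j)^2+\gamma^{-j/2}$. The integral condition gives $\sum_j\sqrt{\delta_j}<\infty$, and $\delta_jK_{a_j}\ge\gamma^{j/2}$. The failure probabilities are therefore summable. By (3.6), for large $j$ and all $n$ in block $j$,
$$Z_n\ge H\gamma^j\psi(\gamma^j)^2+\gamma^{j/2}-j\ge(H/2)K_n\psi(K_n)^2.$$
Let $H\to\infty$ through the integers.

*Part (a).* Part (b) with $\psi(t)=\{\log(1+t)\}^{-5/4}$ gives $Z_n\ge K_n(\log K_n)^{-5/2}$ eventually. By Result 2, $\Gamma_n/Z_n=1+O\{K_n^{-1/2}(\log K_n)^3\}$.

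*Part (c).* Apply (3.3) at $b_j$ with $t=\gamma\log j$. Eventually, throughout block $j$,
$$Z_n\le K_{b_j}+e_{b_j}(\gamma\log j).\tag{3.7}$$
By (3.4), $\Lambda_n-1-\log\Lambda_n\le2K_n$, so $\Lambda_n\le(2+o(1))K_n$. In block $j$ we have $K_{b_j}\le\gamma K_n$ and $\log j\sim\log\log K_n$. Hence the upper limit in (c) is at most $2\gamma^2$. Let $\gamma\downarrow1$.

*Part (d).* The hypothesis and (3.7) give $\limsup Z_n/K_n\le\gamma$. Applying (3.1) at $a_j$ with $t=\gamma\log j$, and then (3.6), gives $\liminf Z_n/K_n\ge1/\gamma$. Let $\gamma\downarrow1$. ∎

**Remark 1.** In particular, for every $\eta>0$, eventually
$$K_n(\log K_n)^{-2-\eta}\le-\log BF^n_{s,s_0}\le(2+\eta)K_n\log\log K_n.$$
This holds however slowly or irregularly $K_n$ diverges.

We turn to triangular arrays, and add the subscript $s$ to $K_n$ and $\Lambda_n$.

**Theorem 2.** *In a triangular array, let $\mathcal S_n$ be finite nonempty families of models such that*
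$$\eta_n:=\max_{s\in\mathcal S_n}\frac{\Lambda_{n,s}\log(n|\mathcal S_n|)}{K_{n,s}}\to0.$$
*Then, almost surely,*
$$\max_{s\in\mathcal S_n}\left|\frac{\log BF^n_{s,s_0}}{K_{n,s}}+1\right|=O(\sqrt{\eta_n}).$$
*For a single sequence of models, $K_n\to\infty$ alone implies $\Gamma_n^{-1}\log BF^n_{s,s_0}\to-1$ in probability.*

*Proof.* For the first claim, use (3.1) with $t=2\log(n|\mathcal S_n|)$, a union bound and the Borel–Cantelli lemma. For the second, (3.2) gives $P(Z_n>K_n^{3/4})\to1$, while $Z_n-\Gamma_n=O_P(K_n^{1/2})$ by Result 2. ∎

**Remark 2.** Since $K_n\ge\Delta_n/2$, assumptions (A1) and (A2) imply $\Lambda_n/K_n=O(1/n)$. Theorem 2 then gives
$$\log BF^n_{s,s_0}=-K_n\big\{1+O\big(\sqrt{\log n/n}\big)\big\}.$$
This yields the main theorem of MB without (A3), with $\delta_s=\liminf_n n^{-1-2r\omega_s}K_n\in(0,\infty]$. If (A1) and (A2) hold uniformly, the equivalence $\log BF^n_{s,s_0}\sim-K_n$ is uniform over $e^{o(n)}$ models.

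## 4 Illustrations of sharpness

In the first two illustrations, the competing model $s$ is the null model $f\equiv0$.

### 4.1 Trigonometric regression

Let $\psi$ be positive and nonincreasing, with $t^{1/8}\psi(t)$ nondecreasing and $\int_1^\infty\psi(t)\,dt/t=\infty$. We show that the conclusion of Theorem 1(b) can fail for every such $\psi$.

Take $f(x)=\xi_1\cos x+\xi_2\sin x$ with independent standard normal coefficients, and let $x_i=\int_1^i\psi(t)\,dt/t$. The kernel matrix has trace $n$ and rank at most two. Hence $K_n=n/2-O(\log n)$.

Since $x_n\to\infty$, there are infinitely many $n$ for which $f$ has a zero in $(x_{n-1},x_n]$. For such $n$ and for $i<n$,
$$|f(x_i)|\le|\xi|(x_n-x_i)\le8|\xi|\,\psi(n)(n/i)^{1/8}.$$
The bound for $i=n-1$ also applies to $|f(x_n)|$. So $|\mathbf f|^2=O(n\psi(n)^2)$ along these $n$.

Let $\Pi$ be the projection onto the range of $\Sigma_{s_0}$. Then, almost surely,
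$$Z_n\le\tfrac12|\Pi\mathbf y|^2\le|\mathbf f|^2+|\Pi\boldsymbol\epsilon|^2=|\mathbf f|^2+O(\log n).$$
As $n\psi(n)^2\ge\psi(1)^2n^{3/4}$ and $\psi(K_n)\ge\psi(n)$, we conclude that
$$\liminf_n\frac{Z_n}{K_n\psi(K_n)^2}<\infty\quad\text{almost surely.}$$
The integral test is thus exact within this regular class of functions $\psi$.

### 4.2 Independent effects with growing variances

Let $\mu_{s_0}=0$ and $V_{s_0}=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with $\lambda_i\ge1$. Then
$$2Z_n=\sum_{i\le n}\{(\lambda_i-1)z_i^2-\log\lambda_i\},$$
where the $z_i$ are independent standard normal. Recall that $\limsup z_n^2/\log n=2$ almost surely.

If $\lambda_i=i!$, then $K_n\sim n!/2$ and $\log\log K_n\sim\log n$. So equality holds in Theorem 1(c).

If $\lambda_i=\exp\{ci/\log(i+1)\}$ with $c>0$, then $K_n\sim\lambda_n\log n/(2c)$, and so $\Lambda_n\log\log K_n/K_n\to2c$. Here $K_n/K_{n-1}\to1$, whereas $\limsup(Z_n-Z_{n-1})/K_n=2c$. Thus $Z_n/K_n$ does not tend to one. The term $o(K_n)$ in Theorem 1(d) cannot be replaced by any positive multiple of $K_n$.

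### 4.3 Arrays with independent rows

Take equal covariances and $\Delta_n=2c\log n$, so that $\eta_n=1/c$. The $Z_n$ are independent $\mathcal N(K_n,2K_n)$ variables, and $\limsup Z_n/K_n=1+2/\sqrt c$. So boundedness of $\eta_n$ does not give $Z_n/K_n\to1$ almost surely.

## 5 Integrated Bayes factors for the squared exponential kernel

Now let model $s$ have mean zero, error variance $\sigma^2$ and kernel $\tau^2\exp(-d|x_s-x_s'|^2/2)$. Here $\Delta_n=0$, so (A1) fails. Write $\theta=(\sigma^2,\tau^2,d)$, with true value $\theta_0=(1,\tau_0^2,d_0)$, and let $s_0=\{1,\dots,k\}$ with $k\ge1$. Put
$$L=\log n,\qquad N=\frac{L}{\log L},\qquad h_m=\frac{LN^m}{2(m+1)!}=\frac{(\log n)^{m+1}}{2(m+1)!\,(\log\log n)^m}.$$

The kernel equals $\sum_\alpha\phi_{s,\alpha}(x)\phi_{s,\alpha}(x')$, where $\alpha$ ranges over multi-indices on $s$, with total degree $|\alpha|$, and
$$\phi_{s,\alpha}(x)=\tau(d^{|\alpha|}/\alpha!)^{1/2}x_s^\alpha\,w_s(x),\qquad w_s(x)=e^{-d|x_s|^2/2}.$$
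See Steinwart, Hush and Scovel (2006). We assume the following.

- (B1) The $x_i$ are independent copies of a random sequence $X\in[0,1]^{\mathbb N}$, independent of the errors. The conditional density of any coordinate, given any finite set of other coordinates, lies in $[1/M,M]$ on $[0,1]$.
- (B2) The prior $\pi$ of $\theta$ has compact support $\Theta\subset(0,\infty)^3$. For some $A$ and all small $\delta$, $\pi\{|\theta-\theta_0|\le\delta\}\ge\delta^A$.
- (B3) The true function is $f=\sum_\alpha\xi_\alpha\phi_{s_0,\alpha}$, with the features taken at $\theta_0$ and $\sum_{|\alpha|\le r}\xi_\alpha^2=O(r^k)$. It depends on each of its $k$ arguments.
- (B4) The number of covariates $p=p_n>k$ satisfies $\log p/h_{k+1}\to\zeta\in[0,\infty)$.

Assumption (B2) covers known hyperparameters, and also densities bounded below near $\theta_0$. A draw from the prior satisfies (B3) almost surely, because its coefficients are independent standard normal. From now on $f$ is any fixed function satisfying (B3).

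Define
$$U_s(\theta)=\frac{\mathcal M_{s,\theta}(\mathbf y)}{(2\pi)^{-n/2}e^{-|\boldsymbol\epsilon|^2/2}},\qquad U_s=\int U_s(\theta)\,\pi(d\theta),\qquad IBF^n_{s,s_0}=\frac{U_s}{U_{s_0}}.$$
So $IBF^n_{s,s_0}$ is the ratio of the integrated marginal likelihoods.

Let $v_s=E\operatorname{Var}\{f(X)\mid X_s\}$. If $j\in s_0\setminus s$, conditioning on all the other coordinates in $s\cup s_0$ gives
$$v_s\ge M^{-1}E\min_c\int_0^1(f-c)^2\,dx_j.$$
The right side does not depend on $s$, and it is positive by (B1), (B3) and continuity. Hence
$$\inf_{s\not\supseteq s_0}v_s>0.\tag{5.1}$$

We first discretize $\theta$. Let $\Theta_n\subset\Theta$ be an $n^{-3}$-net with $O(n^9)$ points, containing $\theta_0$. On the convex hull of $\Theta$, the norm of $V_s^{-1}$ and the entries of $\partial V_s/\partial\theta$ are bounded uniformly in $s$. Since $|\mathbf y|^2=O(n)$, the function $\log U_s(\theta)$ has Lipschitz constant $O(n^2)$. Therefore, almost surely for large $n$, and uniformly in $s$,
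$$\log U_s(\theta_0)-O(L)\le\log U_s\le\max_{\theta\in\Theta_n}\log U_s(\theta)+1.\tag{5.2}$$

**Result 3.** *Almost surely:*

1. *$\log U_s\ge-(1+o(1))h_{|s|}$ for each finite $s\supseteq s_0$;*
2. *$\log U_s\ge-n\{v_s/2+o(1)\}$ for each finite $s$;*
3. *$\max_{k<j\le p}\log U_{s_0\cup\{j\}}\ge(\zeta-1-o(1))h_{k+1}$.*

*Proof.* By (5.2) we may work at $\theta_0$. For a finite sum $g=\sum_\alpha\beta_\alpha\phi_{s,\alpha}$, write $\|g\|_s=|\beta|$. The ridge regression identity
$$\mathbf y^T(I+\Phi\Phi^T)^{-1}\mathbf y=\min_\beta\{|\mathbf y-\Phi\beta|^2+|\beta|^2\}$$
and Lemma 1 give, uniformly over $s\subseteq\{1,\dots,p\}$ of a given size,
$$2\log U_s(\theta_0)\ge-(2+o(1))h_{|s|}+|\boldsymbol\epsilon|^2-|\mathbf y-\mathbf g|^2-\|g\|_s^2.\tag{5.3}$$
For statements about one fixed $s$, here and below, we apply the lemmas with $p=n$.

For claim 1, use the function $g$ of Lemma 2. Then $|\mathbf y-\mathbf g|^2=|\boldsymbol\epsilon|^2+O(1)$ and $\|g\|_s^2=o(h_{|s|})$.

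For claim 2, fix $g$. By the strong law, $|\mathbf y-\mathbf g|^2-|\boldsymbol\epsilon|^2=nE(f-g)^2+o(n)$. The finite sums are the polynomials multiplied by $w_s$. They are dense among square integrable functions of $X_s$, so the infimum of $E(f-g)^2$ is $v_s$.

For claim 3 we may assume $\zeta>0$, by claim 1. We construct nearly orthogonal directions, one for each irrelevant covariate.

Fix $\ell$, and let $q_1,\dots,q_\ell$ be an orthonormal basis, in $L^2[0,1]$, of the span of $u^re^{-d_0u^2/2}$, $0\le r<\ell$. Bessel's inequality for the conditional density of $X_j$ gives
$$\sum_{r\le\ell}\big[E\{q_r(X_j)\mid X_1,\dots,X_{j-1}\}\big]^2\le M.$$
So for each $j>k$ some term, with index $r(j)$, has expectation at most $M/\ell$. Put $g_j(X)=w_{s_0}(X)q_{r(j)}(X_j)$. These functions and their norms $\|g_j\|_{s_0\cup\{j\}}$ are bounded uniformly in $j$. Moreover,
$$Eg_j^2\ge e^{-d_0k}/M,\qquad|Eg_ig_j|\le(Eg_i^2)^{1/2}(M/\ell)^{1/2}\quad(k<i<j).$$

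Given $\eta\in(0,1)$, choose $\ell$ with $Me^{d_0k/2}\ell^{-1/2}\le\eta/2$. Apply Hoeffding's inequality and a union bound over the $p^2$ pairs. Almost surely, for large $n$, all $|\mathbf g_j|^2$ exceed $cn$, and all cosines between distinct $\mathbf g_i$ and $\mathbf g_j$ are at most $\eta$.

Given the covariates, the variables $T_j=\mathbf g_j^T\boldsymbol\epsilon/|\mathbf g_j|$ are then standard normal with correlations at most $\eta$. Use (F4) with $u=2\sqrt L=o(\sqrt{\log p})$. Almost surely,
$$\max_jT_j^2\ge2(1-\eta-o(1))\log p.$$

For $s=s_0\cup\{j\}$, insert $g+\beta_jg_j$ in (5.3), where $g$ comes from Lemma 2 and $\beta_j=T_j/|\mathbf g_j|$. Uniformly in $j$ we have $\beta_j=O(1)$, and
$$|\mathbf y-\mathbf g-\beta_j\mathbf g_j|^2=|\boldsymbol\epsilon|^2-T_j^2+O(1),\qquad\|g+\beta_jg_j\|_s^2=O(N^{k+1}).$$
Hence $\log U_s\ge T_j^2/2-(1+o(1))h_{k+1}$. Let $\eta\downarrow0$. ∎

The matching upper bounds use fractional moments of likelihood ratios, a familiar device in Bayesian consistency (Walker and Hjort, 2001).

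**Result 4.** *Almost surely:*

1. *$\log U_s\le-(1-o(1))h_{|s|}$ for each finite nonempty $s$;*
2. *if $\sigma^2=1$ is known, $\log U_s\le-n\{v_s/2-o(1)\}$ for each finite $s$;*
3. *$\max_{s\subseteq\{1,\dots,p\},\,s\ne s_0}\log U_s\le(\zeta-1+o(1))h_{k+1}$.*

*Proof.* Fix $t\in(0,1)$, and let $E_\epsilon$ denote expectation over the errors. If $\nu_i$ are the eigenvalues of $V_s=\sigma^2I+\Sigma_s$, a Gaussian integral gives
$$-\log E_\epsilon U_s(\theta)^t=\sum_i\chi_t(\nu_i)+\frac{t(1-t)}2\,\mathbf f^T\{tI+(1-t)V_s\}^{-1}\mathbf f,\tag{5.4}$$
where
$$2\chi_t(\nu)=\log\{t+(1-t)\nu\}-(1-t)\log\nu\ge\max\{0,\ t\log\nu+\log(1-t)\}.$$
Let $H_s=\max_{\theta\in\Theta_n}E_\epsilon U_s(\theta)^t$. For deterministic families $\mathcal S_n$, Markov's inequality, the Borel–Cantelli lemma and (5.2) give, almost surely,
$$t\max_{s\in\mathcal S_n}\log U_s\le O(L)+\log\sum_{s\in\mathcal S_n}H_s.\tag{5.5}$$

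Consider sets of a fixed size $m$, and use the notation of Lemma 1. Keeping in (5.4) only the eigenvalues with $|\alpha|\le N$ gives
$$\log H_s\le-(t-o(1))h_m.\tag{5.6}$$
Also $tI+(1-t)V_s\preceq\{t+(1-t)\sigma^2+1/n\}I+\Sigma'$. Keeping only the quadratic form in (5.4) therefore gives
$$\log E_\epsilon U_s(\theta)^t\le-\frac{t(1-t)\,n\{v_s-o(1)\}}{2\{t+(1-t)\sigma^2\}}.\tag{5.7}$$
Both bounds are uniform in $s$ and $\theta\in\Theta_n$. With (5.5), the first proves claim 1. The second proves claim 2 on letting $t\downarrow0$.

For claim 3, put $m_1=\lceil\sqrt L\rceil$ and $m_2=\lceil L^2\rceil$. There are at most $(p+1)^m$ sets of size at most $m$. We divide the sets $s\ne s_0$ into five classes. The constants $c>0$ may depend on $t$.

*(i) Sets $s=s_0\cup\{j\}$.* By (5.6), $\sum H_s\le\exp\{(\zeta-t+o(1))h_{k+1}\}$.

*(ii) Other sets with $|s|\le k+1$.* Each omits an active covariate. By (5.1) and (5.7), $\sum H_s\le e^{-cn}$.

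*(iii) Sets with $k+2\le|s|<m_1$.* Choose $s'\subseteq s$ of size $k+2$. Retaining only the features with $\alpha$ supported on $s'$ shows that $\Sigma_s\succeq W\Sigma_{s'}W$. Here $W$ is diagonal, with entries
$$w_{s\setminus s'}(x_i)\ge e^{-dm_1/2}=n^{-o(1)}.$$
By Lemma 1, $\Sigma_s$ has at least $cN^{k+2}$ eigenvalues above $n^{1/3}$. So $H_s\le\exp(-cLN^{k+2})$. The class has at most $\exp\{O(L^{3/2}N^{k+1})\}$ members, and $\sqrt L=o(N)$. Hence $\sum H_s\le\exp(-cNh_{k+1})$.

*(iv) Sets with $m_1\le|s|<m_2$.* Take the index set $\mathcal I$ of Lemma 3(a). By conditional Jensen's inequality, $E_\epsilon U_s(\theta)^t$ is at most the same quantity computed from the observations in $\mathcal I$ alone. Their covariance matrix has bounded norm, so (5.4) gives
$$H_s\le\exp(-c|\mathbf f_{\mathcal I}|^2)\le\exp(-c'L^{k+5}).$$
The class has at most $\exp\{O(L^{k+4})\}$ members. Hence $\sum H_s\le\exp(-cL^{k+5})$.

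*(v) Sets with $|s|\ge m_2$.* These are too numerous for a union bound, so we bound them directly. Take $\mathcal I$ from Lemma 3(b), and put $\nu=\sigma^2+\tau^2$. Under model $s$, the other $O(\sqrt n)$ responses have conditional covariance at least $\sigma^2I$ given $\mathbf y_{\mathcal I}$. Their conditional density is thus at most $e^{O(\sqrt n)}$.

Since $\max_{i\le n}y_i^2=O(L)$, we have $|\mathbf y_{\mathcal I}|^2=n\{1+Ef^2+o(1)\}$ uniformly in $\mathcal I$. Therefore, uniformly in $s$ and $\theta$,
$$2\log U_s(\theta)\le-n\Big\{\log\nu+\frac{1+Ef^2}\nu-1-o(1)\Big\}\le-n\{\log(1+Ef^2)-o(1)\}.$$

Apply (5.5) to classes (i)–(iv), and the last display to class (v). This gives
$$\max_{s\ne s_0}\log U_s\le(\zeta/t-1+o(1))h_{k+1}.$$
Let $t\uparrow1$. ∎

Results 3 and 4 give $\log U_{s_0}\sim-h_k$, which is $o(h_{k+1})$. Subtracting this from their matching bounds proves the following theorem.

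**Theorem 3.** *Under (B1)–(B4), the following hold almost surely.*

*(a) For every finite $s\supsetneq s_0$, with $m=|s|$,*
$$\frac{(\log\log n)^m}{(\log n)^{m+1}}\log IBF^n_{s,s_0}\to-\frac1{2(m+1)!}.$$

*(b) If $\sigma^2=1$ is known, then for every finite $s\not\supseteq s_0$,*
$$\frac1n\log IBF^n_{s,s_0}\to-\frac12E\operatorname{Var}\{f(X)\mid X_s\}<0.$$

*(c) With no restriction on model size,*
$$\frac1{h_{k+1}}\ \max_{s\subseteq\{1,\dots,p\},\ s\ne s_0}\log IBF^n_{s,s_0}\to\zeta-1.$$
*Thus $s_0$ is eventually the unique maximizer of the marginal likelihood if $\zeta<1$. If $\zeta>1$, it is eventually not a maximizer.*

**Remark 3.** The polynomial regime $p=O(n^r)$ of MB corresponds to $\zeta=0$. The threshold in (c) does not depend on the hyperparameters, their prior, the covariate distribution or $f$. Part (a) shows that exponential convergence fails for overfitted centered models.

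## 6 Summary, conclusion and future directions

For fixed Gaussian process models with known error variance, the almost sure rate of the Bayes factor can be described without conditions on the means, kernels or covariates. Whenever the Bayes factor is consistent, its logarithm is equivalent to $-\Gamma_n$, and the range of this rate relative to $K_n$ is known sharply. For the centered squared exponential process we have found the rates explicitly, together with the number of covariates at which selection breaks down.

Theorem 1, like the theorem of MB, holds for prior-almost every $f$. Theorem 3 holds for each $f$ satisfying (B3), but such functions are analytic, so it does not contain the finite-smoothness results of Jiang and Tokdar (2021). We have not treated the boundary $\zeta=1$, a growing number of active covariates in Theorem 3, or the corresponding threshold for Matérn kernels.

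## Appendix

We use the following published facts. Here $Q$ is a polynomial of degree at most two in a Gaussian vector of any dimension. For (F2)–(F4), see Boucheron, Lugosi and Massart (2013) and Janson (1997).

- (F1) If $\|Q\|_2>0$, then $P(|Q|\le\delta\|Q\|_2)\le C\sqrt\delta$ for an absolute constant $C$ (Carbery and Wright, 2001).
- (F2) If $z$ is a standard normal vector and $F$ is smooth, then $\operatorname{Var}F(z)\le E|\nabla F(z)|^2$ (the Gaussian Poincaré inequality).
- (F3) $\|Q\|_q\le(q-1)\|Q\|_2$ for $q\ge2$ (hypercontractivity).
- (F4) Let $T_1,\dots,T_m$ be jointly Gaussian and standard normal, with correlations at most $\eta\in(0,1)$. By the Sudakov–Fernique inequality, $E\max T_j\ge(1-o(1))\sqrt{2(1-\eta)\log m}$ as $m\to\infty$. By Gaussian concentration, $P(\max T_j<E\max T_j-u)\le e^{-u^2/2}$.

The lemmas below assume (B1)–(B4). Put $J=\lceil3N\rceil$. For $1\le r\le J+1$,
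$$0\le r\log L-\log r!\le r\log(eL/r)=o(L)$$
uniformly. Consequently, for any constant $C$,
$$r!=n^{r/N+o(1)}\quad(0\le r\le J+1),\qquad\sum_{r>J}(C^r/r!)^{1/2}\le n^{-3/2+o(1)}.\tag{A.1}$$

The first lemma is a Taylor truncation estimate. Related truncations appear in Janz et al. (2026) and Qaqish et al. (2026). We need a version that is uniform over subsets.

**Lemma 1.** *Fix $m\ge0$. Almost surely, for large $n$, and uniformly in $\theta\in\Theta_n$ and $s\subseteq\{1,\dots,p\}$ with $|s|=m$, we have $\Sigma_s=\Sigma'+\Sigma''$ with nonnegative definite summands such that:*

- *$\operatorname{tr}\Sigma''\le1/n$;*
- *the nonzero eigenvalues of $\Sigma'$ are $n^{1-|\alpha|/N+o(1)}$, indexed by the $\alpha$ with $|\alpha|\le J$;*
- *the projection $\Pi$ onto the range of $\Sigma'$ satisfies $|(I-\Pi)\mathbf f|^2\ge n\{v_s-o(1)\}$.*

*Moreover $L\sum_\alpha(1-|\alpha|/N)_+\sim2h_m$, and $\log\det(I+\Sigma_s)\le(2+o(1))h_m$.*

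*Proof.* Let $\Sigma'$ collect the features with $|\alpha|\le J$. By (A.1),
$$\operatorname{tr}\Sigma''\le n\tau^2\sum_{r>J}(dm)^r/r!\le n^{-2+o(1)}.$$
Write $\Sigma'=\Psi\operatorname{diag}(c_\alpha)\Psi^T$, where $\Psi_{i\alpha}=x_{i,s}^\alpha w_s(x_i)$ and $c_\alpha=\tau^2d^{|\alpha|}/\alpha!$. Since $\alpha!\le|\alpha|!\le m^{|\alpha|}\alpha!$, (A.1) gives $c_\alpha=n^{-|\alpha|/N+o(1)}$.

Let $\hat G=\Psi^T\Psi/n$ and $\hat b=\Psi^T\mathbf f/n$, with expectations $G$ and $b$. Their dimension is $n^{o(1)}$, so $\|G\|$ and $|b|$ are at most $n^{o(1)}$.

The orthonormal Legendre polynomial of degree $r$ on $[0,1]$ has coefficients of absolute value
$$\sqrt{2r+1}\binom ri\binom{r+i}i\le\sqrt{2r+1}\,8^r.$$
So the Lebesgue Gram matrix of $1,u,\dots,u^J$ has least eigenvalue at least $e^{-O(J)}$. By (B1), $G$ dominates $M^{-m}e^{-dm}$ times a principal submatrix of the $m$-th tensor power of this matrix. Hence $\lambda_{\min}(G)\ge n^{-o(1)}$.

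By Hoeffding's inequality, each entry of $\hat G-G$ or $\hat b-b$ exceeds $n^{-1/3}$ in absolute value with probability at most $2e^{-cn^{1/3}}$. There are at most $\exp\{O(L^{k+2})\}$ choices of $s$, $\theta$ and the entry. So almost surely, and uniformly,
$$\|\hat G-G\|+|\hat b-b|\le n^{-1/3+o(1)}.$$
All eigenvalues of $\hat G$ therefore lie between $n^{-o(1)}$ and $n^{o(1)}$. The min–max principle, applied to $n\operatorname{diag}(c_\alpha^{1/2})\,\hat G\operatorname{diag}(c_\alpha^{1/2})$, gives the eigenvalues of $\Sigma'$.

Next,
$$|\Pi\mathbf f|^2/n=\hat b^T\hat G^{-1}\hat b=b^TG^{-1}b+o(1).$$
The quantity $b^TG^{-1}b$ is the squared norm of the projection of $f$ onto a space of functions of $X_s$. It is thus at most $Ef^2-v_s$. Since $|\mathbf f|^2/n\to Ef^2$, the third property follows.

The last two assertions follow from a Riemann sum for $\int_{[0,\infty)^m}(1-\sum_j u_j)_+\,du=1/(m+1)!$, and from $\log\det(I+\Sigma_s)\le\log\det(I+\Sigma')+\operatorname{tr}\Sigma''$. ∎

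**Lemma 2.** *Fix $m\ge k$ and $\theta=\theta_0$. For large $n$ and each $s\supseteq s_0$ of size $m$, there is a finite sum $g$ of features of model $s$ with $\sup|f-g|\le1/n$ and $\|g\|_s^2=O(N^m)$, uniformly in $s$.*

*Proof.* Let $f_J$ be the part of the series for $f$ with $|\alpha|\le J$. Apply the Cauchy–Schwarz inequality within each degree. By (B3) and (A.1), $\sup|f-f_J|\le n^{-3/2+o(1)}$.

Put
$$a(u)=e^{-d_0u^2/2}\sum_{r\le J}\frac{(d_0u^2/2)^r}{r!}.$$
Then $0\le1-a\le n^{-3+o(1)}$ on $[0,1]$. In the basis $(d_0^r/r!)^{1/2}u^re^{-d_0u^2/2}$, the function $a$ has $J+1$ nonzero coefficients, namely $2^{-r}\binom{2r}r^{1/2}\le1$.

Take $g=f_J\prod_{j\in s\setminus s_0}a(x_j)$. It has the required accuracy, and $\|g\|_s^2\le O(J^k)(J+1)^{m-k}$. ∎

**Lemma 3.** *Let $m_1=\lceil\sqrt L\rceil$, $m_2=\lceil L^2\rceil$ and $R=\lceil L^{k+5}\rceil$. Almost surely, for large $n$, every $s\subseteq\{1,\dots,p\}$ in the following cases has an index set $\mathcal I$, determined by the covariates, such that:*

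*(a) if $|s|\ge m_1$, then $|\mathcal I|=R$ and $|\mathbf f_{\mathcal I}|^2\ge R\,Ef^2/2$;*

*(b) if $|s|\ge m_2$, then, for another choice of $\mathcal I$, $|\mathcal I|\ge n-2\lceil\sqrt n\rceil$.*

*In both cases the principal submatrix of $\Sigma_s$ on $\mathcal I$ is $\tau^2I+o(1)$ in operator norm, uniformly in $s$ and $\theta\in\Theta$.*

*Proof.* Let $\lambda=4M^2e^4$. Call two observations *close for $s'$* if $|x_{i,s'}-x_{i',s'}|^2\le|s'|/\lambda$. Conditioning on one coordinate at a time gives
$$E\exp(-\lambda|x_{i,s'}-x_{i',s'}|^2)\le(M\sqrt{\pi/\lambda})^{|s'|}\le e^{-2|s'|}.$$
So a pair is close with probability at most $e^{-|s'|}$. If it is not close, its kernel entry is at most $\tau^2e^{-d|s'|/(2\lambda)}$ for every $s\supseteq s'$.

(a) Fix $s'$ of size $m_1$, and form $\lfloor n/R\rfloor$ disjoint groups of $R$ observations. We have $R^2e^{-m_1}\to0$ and $Ef^2>0$. So for large $n$ each group, with probability at least $1/2$, has no close pair and satisfies the bound on $|\mathbf f_{\mathcal I}|^2$. The probability that some $s'$ has no such group is at most $p^{m_1}2^{-\lfloor n/R\rfloor}$, which is summable. On such a group the off-diagonal row sums are $O(Re^{-cm_1})=o(1)$.

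(b) Put $r=\lceil\sqrt n\rceil$. The probability that some $s'$ of size $m_2$ has $r$ disjoint close pairs is at most $p^{m_2}n^{2r}e^{-m_2r}$, which is summable. Otherwise, for each $s'$, delete a maximal collection of disjoint close pairs. At most $2r$ observations are removed, and no close pair remains. The off-diagonal row sums are then $O(ne^{-cm_2})=o(1)$. ∎
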